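# Cheap Populations and the Approximability of Minimum-Cost Edge Taxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge taxes can steer selfish traffic, but taxes that are not refunded add to the users' disutility. Cole, Dodis, and Roughgarden call a population *cheap* if latency-minimizing taxes can always be chosen so that the total disutility is within a constant factor of the minimum total latency. We ask for which populations the disutility itself can be approximately minimized in polynomial time.

We consider single-commodity networks whose latency functions are polynomials with nonnegative coefficients and degree at most a fixed $d$. The population is any fixed distribution $\alpha$ of tax sensitivities that is bounded away from zero.

- Unless P = NP, the infimum of the approximation ratios achievable for all degrees is exactly the cheapness constant $\rho(\alpha)$. A ratio independent of the degree is therefore possible if and only if the population is cheap.
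- For each $d$ we give an explicit number $\rho_d(\alpha)$ and a $(\rho_d(\alpha)+\varepsilon)$-approximation algorithm. Unless P = NP, the ratio $\rho_d(\alpha)$ is optimal within a factor of 6 for every $d$, and within $1+o(1)$ as $d\to\infty$.
- With the same accuracy and no complexity assumption, $\rho_d(\alpha)$ is the worst-case ratio between the disutility under the best taxes and the minimum total latency. For values of time uniform on $(0,1]$ it is asymptotic to $\ln d$, whereas the untaxed price of anarchy is asymptotic to $d/\ln d$.

## 1 Introduction

**Taxes That Are Not Refunded.** In the model of Cole, Dodis, and Roughgarden [2], one unit of traffic crosses a congested network. Each user $a$ minimizes its latency plus $\alpha(a)$ times the tax it pays, and the *cost* of an equilibrium is the average of this quantity over the users. They show that some taxes always induce a routing of minimum total latency $L^*$. They also determine the least factor $\rho(\alpha)\in[1,\infty]$ such that this can always be done at cost at most $\rho(\alpha)L^*$.

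A planner who cares about cost would rather minimize it directly. That problem is set aside in [2] because it is hard to approximate [3]. The known hardness concerns identical users, however, and it cannot extend to all populations: when $\rho(\alpha)$ is finite, latency-minimizing taxes are already within a factor $\rho(\alpha)$ of the minimum cost. Which populations make the problem approximable? Can the factor $\rho(\alpha)$, obtained by optimizing a different objective, be improved?

**Our Results.** We fix a population with sensitivities bounded away from zero and consider single-commodity networks with polynomial latency functions. The population enters our bounds only through the function

$$g(z)=\int_0^1\min\Big\{1,\frac{\alpha(a)}{\alpha(z)}\Big\}\,da .$$

By [2, Theorem 5.4], $\rho(\alpha)$ is the least $R$ such that $g(z)\le R(1-z)$ for all $z$. We add slack to this condition and let $\rho_d(\alpha)$ be the least $R\ge1$ such that

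$$g(z)\le R(1-z)+\frac{R\ln R}{d}\qquad\text{for all }z\in[0,1).\tag{1}$$

- For every fixed degree $d$ and $\varepsilon>0$, we compute in polynomial time taxes under which every equilibrium costs at most $(\rho_d(\alpha)+\varepsilon)L^*$ (Theorem 3.6).
- Unless P = NP, no algorithm improves on $\rho_d(\alpha)$ by more than a factor of 6, or by more than $1+o(1)$ as $d\to\infty$. This holds even when the algorithm is compared with the best taxes rather than with $L^*$ (Theorem 4.5).
- As $d$ grows, $\rho_d(\alpha)$ increases to $\rho(\alpha)$. Hence, unless P = NP, the constant of [2] is the exact approximation threshold over all degrees (Corollary 4.6).

**Related Work.** The closest work is [3], which treats identical users. It rules out ratios below $4/3$ for linear latencies and ratios $o(d/\log d)$ for degree $d$, unless P = NP. These results build on Roughgarden's reductions for network design [11], and our construction applies his two-disjoint-paths gadget recursively. The untaxed price of anarchy for polynomials is determined in [10]. Karakostas and Kolliopoulos [8] study the cost of latency-minimizing taxes further. Paccagnan and Gairing [9] give tight approximation thresholds for atomic congestion games, with taxes excluded from the objective. We know of no earlier hardness threshold for minimum-cost taxes that depends on the population.

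Our algorithm uses several known tools. Capped marginal-cost tolls appear in Bonifaci, Salek, and Schäfer [1], and edge-by-edge comparison with an optimal flow in [10]. Approximate equilibria are computed by minimum-cost flow in [4]. Inducing a prescribed flow by linear programming duality is due to [5, 7, 12]. The summation by parts in Lemma 3.4 comes from the proof of [2, Theorem 5.4].

**Organization.** Section 2 gives definitions and examples. Section 3 presents the algorithm, and Section 4 the lower bounds. The longer calculations are in the appendices.

## 2 Preliminaries

**Networks and Flows.** A *degree-$d$ instance*, for $d\ge1$, is a directed graph with source $s$, sink $t$, and at least one $s$-$t$ path. Each edge has a latency function $\ell_e(x)=\sum_{j=0}^d a_{ej}x^j$ with nonnegative rational coefficients.

The agents are the points of $[0,1)$. A *flow* $f$ measurably assigns a simple $s$-$t$ path $f(a)$ to each agent, and $f_e$ is the measure of the agents using $e$. The total latency is $L(f)=\sum_e f_e\ell_e(f_e)$, and its minimum is $L^*$.

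**Equilibria and Their Cost.** A *population* is a nondecreasing function $\alpha:[0,1)\to(0,\infty)$, possibly unbounded. Under taxes $\tau\ge0$, agent $a$ gives edge $e$ the length $\ell_e(f_e)+\alpha(a)\tau_e$. We write $c(a)$ for the resulting length of its path, and $C(f,\tau)=\int_0^1c(a)\,da$. A flow is a *Nash flow* if every agent uses a shortest path for its own lengths. Nash flows always exist [2, Proposition 2.2].

Let $\mathrm{OPT}$ be the infimum of $C(f,\tau)$ over all taxes $\tau$ and their Nash flows $f$. Then $\mathrm{OPT}\ge L^*$.

**Definition 2.1** Fix $\alpha$ and $d$. An *$R$-approximation algorithm* takes a degree-$d$ instance and, in polynomial time, outputs taxes that admit a Nash flow of cost at most $R\cdot\mathrm{OPT}$. Let $A_d(\alpha)$ be the infimum of the achievable ratios $R\ge 1$. Let $W_d(\alpha)$ be the supremum of $\mathrm{OPT}/L^*$ over degree-$d$ instances with $L^*>0$.

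Asking for only one good Nash flow strengthens the hardness result. Our algorithm controls all Nash flows.

**The Constants $\rho$ and $\rho_d$.** We have

$$g(z)=1-z+\frac1{\alpha(z)}\int_0^z\alpha(a)\,da,\qquad \rho(\alpha)=\sup_{0\le z<1}\frac{g(z)}{1-z}.$$

The condition in [2] uses the left limit $\alpha(z^-)$, which gives the same supremum. The population is *cheap* if $\rho(\alpha)<\infty$.

**Proposition 2.2** *We have $1<\rho_d(\alpha)<d+1$. The sequence $\rho_d(\alpha)$ is nondecreasing in $d$ and tends to $\rho(\alpha)$.*

*Proof.* The right side of (1) is continuous and increasing in $R\ge1$. The value $R=1$ fails, because $g(z)>1-z$ for $z>0$. The root of $R\ln R=d$ succeeds, because $g\le1$, and this root is below $d+1$ because $R-1<R\ln R$ for $R>1$. Monotonicity in $d$ and the bound $\rho_d\le\rho$ are immediate. If $\rho_d$ has a finite limit $R$, letting $d\to\infty$ in (1) gives $\rho\le R$. ∎

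**Example 2.3** The following asymptotics as $d\to\infty$ are derived in Appendix A. In the third row, the value of time $1/\alpha$ is uniform on $(0,1]$.

| Population | $\rho_d(\alpha)\sim$ |
|---|---|
| $\alpha$ bounded | $\dfrac{\int\alpha}{\sup\alpha}\cdot\dfrac d{\ln d}$ |
| $(1-a)^{-k}$, $0<k<1$ | $\dfrac{k^k}{1-k}\Big(\dfrac d{\ln d}\Big)^{1-k}$ |
| $(1-a)^{-1}$ | $\ln d$ |
| $(1-a)^{-k}$, $k>1$ | $\dfrac k{k-1}$ |

The function $g$ converts the cost of one agent into a lower bound for the whole population.

**Lemma 2.4** *In a Nash flow, $c$ is nondecreasing, and $C(f,\tau)\ge g(z)c(z)$ for every $z$.*

*Proof.* The length of any path for agent $a$ is at least $\min\{1,\alpha(a)/\alpha(z)\}$ times its length for agent $z$. Minimizing over paths gives the same relation between $c(a)$ and $c(z)$. Both claims follow. ∎

**Example 2.5** Take two parallel links with latencies $\theta x^d$ and $1$, and let $y,z\in(0,1)$. Sending $y$ units over the first link gives $L^*\le1-y+\theta y^{d+1}$.

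Now take any taxes and any Nash flow. If an agent in $[0,z]$ uses the second link, then $c(z)\ge1$. Otherwise the first link carries at least $z$ units. Therefore $\mathrm{OPT}\ge\min\{g(z),\theta z^{d+1}\}$.

## 3 Computing Low-Cost Taxes

Taxes are needed to keep users of slow paths from moving to fast ones. We therefore aim for a flow whose path latencies differ by a bounded factor, accepting some extra total latency in return. The factor is chosen to suit the population.

Fix $\alpha$, $d$, and a rational $R$ with $\rho_d(\alpha)\le R<d+1$. Put

$$D=\frac{d+1}R,\qquad \eta=\frac1D,\qquad \sigma=\frac d{d+1}R^{-1/d},\qquad \kappa=\frac\sigma{1-\eta}.$$

Also fix a rational $\delta$ with $0<\delta\le1/(2\kappa(d+1))$.

If $L^*=0$, some path has identically zero latency and zero taxes give cost zero. We assume from now on that $L^*>0$. The five lemmas of this section are proved in Appendix B.

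### 3.1 The Target Flow

Define the *price* of an edge by capping its marginal cost term by term:

$$p_e(x)=\sum_{j=0}^d\min\{j+1,D\}\,a_{ej}x^j .$$

Thus $\ell_e\le p_e\le D\ell_e$. Prices serve only to select a flow; they are not the taxes. The next two inequalities explain our choice of constants.

**Lemma 3.1** *We have $\kappa\ge1$, and for all $x,y\ge0$,*
$$y\,\big(p_e(x)-\ell_e(y)\big)\le\kappa\,x\,\big(p_e(x)-\ell_e(x)\big).$$

**Lemma 3.2** *Let $\hat g(0)=1$, $\hat g(1)=0$, and $\hat g(z)=g(z^-)$ for $0<z<1$. For all $z\in[0,1]$,*
$$\eta+(1-\eta)\hat g(z)\le R(1-\sigma z).$$

The target is an approximate equilibrium for the prices.

**Lemma 3.3** *In polynomial time one can compute a rational acyclic unit flow on edges $x$ and a rational $M>0$ with the following property. Under the prices $p_e(x_e)$, every $s$-$t$ path has price at least $M$, and every $s$-$t$ path in the support of $x$ has price at most $(1+\delta)M$.*

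Write $\lambda_e=\ell_e(x_e)$. Every $s$-$t$ path $P$ in the support satisfies

$$\eta M\le\lambda_P\le(1+\delta)M.\tag{2}$$

Let $\hat f$ be a minimum-latency flow. By Lemma 3.1,

$$M\le\sum_e\hat f_e\,p_e(x_e)\le L^*+\kappa\big((1+\delta)M-L(x)\big),$$

and so

$$M-\kappa\big(M-L(x)\big)\le L^*+\kappa\delta M.\tag{3}$$

Since $L(x)\ge\eta M$, the left side is at least $(1-\sigma)M\ge M/(d+1)$. Our bound on $\delta$ then gives

$$M\le2(d+1)L^*.\tag{4}$$

### 3.2 Inducing the Target Flow

Choose a nonincreasing step function $v$ on $[0,1)$, with rational values $v_1>\dots>v_N=0$ taken on intervals of positive rational lengths $r_1,\dots,r_N$, such that

$$\alpha(a)v(a)\le1\ \text{ for all }a,\qquad\int_0^1\big(1-\alpha(a)v(a)\big)\,da\le\delta.\tag{5}$$

To obtain one, set $v=0$ on $[1-\delta/2,1)$. On the remaining interval $\alpha$ is bounded, so it suffices to approximate the monotone function $1/\alpha$ from below in $L^1$. The function $v$ does not depend on the network. It is a finite table built into the algorithm, so no computability assumption on $\alpha$ is needed.

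On the support of $x$, solve the linear program

$$\min\ \sum_{i,e}v_i\lambda_ex^i_e\qquad\text{subject to}\qquad \sum_ix^i=x,\quad x^i\text{ an }s\text{-}t\text{ flow of value }r_i .$$

It is feasible, with $x^i=r_ix$. Let $\tau$ be optimal multipliers for the constraints $\sum_ix^i=x$. By duality, each $x^i$ in an optimal solution decomposes into paths that are shortest in the support for the lengths $v_i\lambda_e+\tau_e$.

The support is acyclic, so the $\tau$-distances $\pi$ from $s$ are well defined. Replace $\tau_e$ by $\tau_e+\pi(\text{tail of }e)-\pi(\text{head of }e)$. This shifts all path taxes equally, makes every edge tax nonnegative, and leaves some $s$-$t$ path untaxed. Finally, put the tax $v_1(1+\delta)M$ on every edge outside the support. These taxes are the algorithm's output.

By (2), no path leaving the support is better for any class than the untaxed path. We therefore have a flow $\tilde f$ with edge loads $x$ in which each agent $a$ minimizes $v(a)\lambda_P+\tau_P$ over all paths. Within each step of $v$, we assign the paths to consecutive intervals of agents in order of latency.

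The flow $\tilde f$ need not be a Nash flow for $\alpha$. We bound its cost for the true population, and then show that true Nash flows cost little more.

**Lemma 3.4** $C(\tilde f,\tau)\le RL^*+(R\kappa+1)\delta M$.

**Lemma 3.5** *Every Nash flow $f$ for $\alpha$ under $\tau$ satisfies*
$$C(f,\tau)\le C(\tilde f,\tau)+2M\big(\sqrt\delta+(1+\sqrt\delta)^d-1\big).$$

Choose $R\le\rho_d(\alpha)+\varepsilon/2$. By (4), the two error terms total at most $\varepsilon L^*/2$ for a sufficiently small $\delta$ that is independent of the network. This proves the main result of the section.

**Theorem 3.6** *Fix a population $\alpha$, a degree $d$, and $\varepsilon>0$. For every degree-$d$ instance, one can compute in polynomial time taxes under which every Nash flow costs at most $(\rho_d(\alpha)+\varepsilon)L^*$. In particular, $A_d(\alpha)\le\rho_d(\alpha)$ and $W_d(\alpha)\le\rho_d(\alpha)$.*

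## 4 The Hardness of Minimizing Cost

We turn the gap in Example 2.5 into a computational gap. Imagine many copies of the two links in series. If users could be made to take turns on the slow link, they would all have the same latency, and nobody would need to pay a tax. In our network, arranging these turns requires solving an NP-complete problem.

That problem is *two disjoint paths* [6]. Given a digraph $H$ with distinct vertices $s_1,s_2,t_1,t_2$, it asks for vertex-disjoint $s_1$-$t_1$ and $s_2$-$t_2$ paths. We may assume that each of the two paths exists on its own.

### 4.1 The Network

Fix a rational $\theta>0$ and a dyadic rational $y\in(0,1)$. Write

$$K=2^J,\qquad u_j=\frac{2^j}K,\qquad y=\sum_{j=0}^{J-1}\beta_ju_j\quad\text{with }\beta_j\in\{0,1\}.$$

A *level-$j$ bypass* is a single edge. If $\beta_j=0$, it is *slow*, with constant latency $2^j$. If $\beta_j=1$, it is *fast*, with latency $2^j\theta\,(yx/u_j)^d$ at load $x$.

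Let $G_0$ be a single slow edge of latency 1. To build $G_{j+1}$, take a source $s$, a sink $t$, and a copy of $H$ whose edges have zero latency. Then add two halves:

- The *first half* is a copy of $G_j$ from $s$ to $s_1$, together with a level-$j$ bypass from $s$ to $s_2$.
- The *second half* is a level-$j$ bypass from $t_1$ to $t$, together with a copy of $G_j$ from $t_2$ to $t$.

Our instance is $G_J$. It contains $K-1$ copies of $H$, so its size is $O(|H|)$ for fixed parameters.

Each copy of $G_0$ defines a *stage*, giving $K$ stages in all. The edge of that copy *spans* its stage. A bypass spans the $2^j$ stages of the copy of $G_j$ in its own half. Two facts follow by induction. Each stage is spanned by exactly one bypass of every level, and each $s$-$t$ path uses exactly one edge spanning any given stage.

**Lemma 4.1** *If $H$ has two disjoint paths, then $\mathrm{OPT}\le KY$, where $Y=1-y+\theta y^{d+1}$.*

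*Proof.* In every copy of $H$, put the tax $KY/\alpha(0)$ on all edges outside the two paths. Leave all other edges untaxed.

An untaxed path through $G_{j+1}$ uses one inner copy of $G_j$ and the bypass of the other half. Split the traffic equally between these two options at every level. Each level-$j$ bypass then carries $u_j$.

An untaxed $s$-$t$ path uses one copy of $G_0$ and one bypass of each level, so its latency is

$$1+\sum_j(1-\beta_j)2^j+\theta y^d\sum_j\beta_j2^j=KY.$$

Every taxed path costs every agent at least $KY$. The flow is therefore a Nash flow of cost $KY$. ∎

### 4.2 Tangled Taxes

Given taxes $\tau$, use a fixed shortest-path algorithm to select, in each copy of $H$, a minimum-tax $s_1$-$t_1$ path $Q_1$ and a minimum-tax $s_2$-$t_2$ path $Q_2$.

**Definition 4.2** The taxes are *tangled* if $Q_1$ and $Q_2$ share a vertex in every copy of $H$.

Taxes that are not tangled immediately reveal two disjoint paths. We show that all tangled taxes are costly.

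Fix tangled taxes and a Nash flow. Since $H$ has zero latency and $\alpha>0$, agents cross each copy of $H$ on minimum-tax paths. We may therefore assume that every agent entering at $s_i$ and leaving at $t_i$ uses $Q_i$. This rerouting changes no edge latency and no agent's cost.

Taxes may separate agents by type, and they may deliberately congest some fast edges. The next lemma holds regardless of both. It says that slow stages visited by different members of a group add up in the cost of a single member.

**Lemma 4.3** *Let $X$ be a nonempty set of agents passing through a copy $G$ of some $G_j$. Let $\nu$ be the number of stages spanned by slow edges of $G$ that are used by members of $X$. Then some member of $X$ incurs cost at least $\nu$ inside $G$.*

*Proof.* We use induction on $j$. The claim is clear for $G_0$. For $G_{j+1}$, write $\nu=\nu_1+\nu_2$ according to the two halves. For each half $i$ with $\nu_i>0$, choose a *witness* $a_i\in X$ as follows.

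- If the bypass of half $i$ is slow and some member of $X$ uses it, choose such a member. Its cost on the bypass is at least $2^j\ge\nu_i$.
- Otherwise all $\nu_i$ stages are due to slow edges in the inner copy of $G_j$. By induction, some member of $X$ using that copy incurs cost at least $\nu_i$ in it. Choose this member.

If $\nu_1=0$ or $\nu_2=0$, we are done. Suppose both are positive.

We claim that the paths of $a_1$ and $a_2$ meet in the central copy of $H$. If they do not, they enter it at different terminals and leave at different terminals. They cannot use $Q_1$ and $Q_2$, because these intersect. So one witness goes from $s_1$ to $t_2$ and uses both inner copies, while the other goes from $s_2$ to $t_1$ and uses both bypasses.

The latter witness must have been chosen by the first rule. Hence both bypasses are slow, and both are used by a member of $X$. The first rule then applies to both halves, so each witness uses a bypass. This contradiction proves the claim.

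Let $w$ be a common vertex in the central copy of $H$. Let $a$ be a witness with the larger value of $\alpha$. Every edge is at least as long for $a$ as for either witness, and subpaths of shortest paths are shortest. So the cost of $a$ from the source of $G$ to $w$ is at least that of $a_1$, which is at least $\nu_1$. Its cost from $w$ to the sink of $G$ is at least that of $a_2$, which is at least $\nu_2$. ∎

**Lemma 4.4** *For all $z,\varepsilon\in(0,1)$, every Nash flow under tangled taxes costs at least $KZ$, where*
$$Z=\min\{(1-\varepsilon)g(z),\ \varepsilon\theta z^{d+1}\}.$$

*Proof.* Apply Lemma 4.3 to $G_J$ and $X=[0,z]$. By Lemma 2.4, $c(z)\ge\nu$ and $C(f,\tau)\ge g(z)\nu$. This suffices if $\nu\ge(1-\varepsilon)K$.

Otherwise there are more than $\varepsilon K$ stages in which all of $X$ uses fast edges. Divide the contribution of each fast edge to $L(f)$ equally among the stages it spans. Consider one of these stages, and let $x_j$ be the load on its level-$j$ fast edge. Summing over the levels with $\beta_j=1$, we have $\sum u_j=y$ and $\sum x_j\ge z$. By Jensen's inequality, the stage receives

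$$\theta y^d\sum_ju_j\Big(\frac{x_j}{u_j}\Big)^{d+1}\ge\theta\Big(\sum_jx_j\Big)^{d+1}\ge\theta z^{d+1}.$$

Thus $C(f,\tau)\ge L(f)\ge\varepsilon K\theta z^{d+1}$. ∎

### 4.3 The Approximation Threshold

Suppose an algorithm has ratio less than $Z/Y$. Run it on $G_J$ and test whether its output is tangled. If $H$ has two disjoint paths, Lemmas 4.1 and 4.4 show that the output is not tangled. If $H$ does not, all taxes are tangled. This decides two disjoint paths in polynomial time, without computing any equilibrium.

Hence $A_d(\alpha)\ge Z/Y$ unless P = NP. Example 2.5 gives $W_d(\alpha)\ge Z/Y$ unconditionally. Choosing the parameters as in Appendix C yields the following.

**Theorem 4.5** *For every population $\alpha$ and every $d\ge1$,*
$$\tfrac16\rho_d(\alpha)\le W_d(\alpha)\le\rho_d(\alpha).$$
*For fixed $\alpha$, $W_d(\alpha)/\rho_d(\alpha)\to1$ as $d\to\infty$. If P ≠ NP, both statements also hold for $A_d(\alpha)$.*

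Together with Proposition 2.2, this answers the questions of the introduction.

**Corollary 4.6** *Fix a population $\alpha$. If $R>\rho(\alpha)$, minimum-cost taxes have an $R$-approximation algorithm for every fixed degree. If $R<\rho(\alpha)$, they have none for any sufficiently large fixed degree, unless P = NP. Thus, assuming P ≠ NP, a ratio independent of the degree is achievable exactly when $\alpha$ is cheap.*

**Remark 4.7** We do not determine $A_d(\alpha)$ exactly for individual degrees, and it can be smaller than $\rho_d(\alpha)$. For identical users and $d=1$, the threshold is $4/3$ if P ≠ NP [3], while $\rho_1\approx1.76$.

## A Proofs from Section 2

*Derivation of Example 2.3.* Write $R=\rho_d(\alpha)$ and $q=1-z$.

If $\alpha$ is bounded, then $g(z)$ decreases to $\gamma=(\int\alpha)/\sup\alpha>0$. Letting $z\to1$ in (1) gives $R\ln R\ge\gamma d$.

Conversely, fix $\varepsilon>0$ and define $R'$ by $R'\ln R'=(1+\varepsilon)\gamma d$. Choose $z_0<1$ with $g(z_0)\le(1+\varepsilon)\gamma$. Then $R'$ satisfies (1) for $z\ge z_0$. It also does so for $z<z_0$ once $d$ is large enough that $R'(1-z_0)\ge1$. Hence $R\ln R\sim\gamma d$, and so $R\sim\gamma d/\ln d$.

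For $\alpha(a)=(1-a)^{-k}$, integration gives $g=(kq-q^k)/(k-1)$ when $k\ne1$, and $g=q+q\ln(1/q)$ when $k=1$.

- If $k>1$, then $\rho(\alpha)=k/(k-1)$, and Proposition 2.2 applies.
- If $k=1$, then $\max_q(g-Rq)=e^{-R}$. Thus $Re^R\ln R=d$, and $R\sim\ln d$.
- If $0<k<1$, then $\max_q(g-Rq)=\big(k/((1-k)R+k)\big)^{k/(1-k)}$. Equating this with $(R\ln R)/d$ gives $\ln R\sim(1-k)\ln d$. Substituting back gives $R\sim\frac{k^k}{1-k}(d/\ln d)^{1-k}$. ∎

## B Proofs from Section 3

*Proof of Lemma 3.1.* Differentiation gives

$$\max_{y\ge0}\,(Dy-y^{d+1})=D\sigma=\kappa(D-1).$$

Taking $y=1$ shows that $\kappa\ge1$.

The desired inequality is linear in the coefficients, so take $\ell_e(x)=x^j$. It is trivial if $j=0$ or $x=0$. By homogeneity, we may otherwise set $x=1$.

If $j+1\le D$, the left side is $(j+1)y-y^{j+1}\le j$, and the right side is $\kappa j$. If $j+1>D$, the left side is $Dy-y^{j+1}$. Its maximum occurs at some $y<1$, where it is at most $Dy-y^{d+1}\le\kappa(D-1)$. ∎

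*Proof of Lemma 3.2.* Put $h=(\ln R)/d$. By (1), $\hat g(z)\le R(1-z+h)$ on $[0,1]$. After substituting this bound, both sides of the desired inequality are affine in $z$. At $z=0$ and $z=1$, it reduces respectively to

$$(d+1-R)h\le R-1\qquad\text{and}\qquad(d+1-R)h\le d(1-e^{-h}).$$

The first holds because $(d+1-R)h\le dh=\ln R\le R-1$. It can be rewritten as $(d+1-R)(1+h)\le d$. The second then follows from $1-e^{-h}\ge h/(1+h)$. ∎

*Proof of Lemma 3.3.* Let $m$ be the number of edges and $a_{\min}$ the least positive coefficient. By flow decomposition, every unit flow has an $s$-$t$ path on which each edge carries at least $1/m$. Since $L^*>0$, this path contains an edge with a nonzero latency polynomial. Hence $L^*\ge L_0:=a_{\min}m^{-d-1}$.

Put $\delta'=\delta/3$, and choose a rational $b>1$ with $b^d\le1+\delta'$. Divide $[0,1]$ at the points $b^{-1},\dots,b^{-I}$, where $I$ is polynomially bounded and $b^{-I}p_e(1)\le\delta'L_0/m$ for all $e$. On each resulting interval,

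$$p_e(\text{right end})\le(1+\delta')\,p_e(\text{left end})+\delta'L_0/m .$$

Give $e$ the convex piecewise linear cost whose slope on each interval is $p_e(\text{left end})$, extending the last piece beyond 1. Compute a minimum-cost unit flow $x$ and cancel its cycles. This preserves optimality and ensures that $x_e\le1$.

Duality supplies vertex potentials. Their difference across $e$ is at most the right slope at $x_e$, and is at least the left slope when $x_e>0$. Let $M$ be the potential difference from $s$ to $t$.

The right slope is at most $p_e(x_e)$, so every $s$-$t$ path has price at least $M$. The largest price $\Pi$ of an $s$-$t$ path in the support satisfies $\Pi\le(1+\delta')M+\delta'L_0$. Also $0<L_0\le L(x)\le\Pi$. Therefore $M>0$ and

$$\Pi\le\frac{1+\delta'}{1-\delta'}M\le(1+\delta)M.\qquad∎$$

*Proof of Lemma 3.4.* Adding the optimality inequalities of two agents with different values of $v$ shows that the one with larger $v$ has no greater latency. So $\tilde f$ assigns consecutive intervals, with endpoints $0=F_0<\dots<F_n=1$, to paths with latencies $\lambda_1\le\dots\le\lambda_n$. Let $\tau_i$ be the tax on the $i$th path. The last agents have $v=0$ and an untaxed path exists, so $\tau_n=0$.

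For $i<n$, an agent $a$ in the $i$th interval does not prefer the next path. Hence

$$\tau_i-\tau_{i+1}\le v(a)(\lambda_{i+1}-\lambda_i)\le\frac{\lambda_{i+1}-\lambda_i}{\alpha(a)}.$$

Letting $a\uparrow F_i$ and summing by parts gives

$$
\begin{aligned}
C(\tilde f,\tau)&=\lambda_1+\sum_{i<n}\Big[(\lambda_{i+1}-\lambda_i)(1-F_i)+(\tau_i-\tau_{i+1})\int_0^{F_i}\alpha(a)\,da\Big]\\
&\le\lambda_1+\sum_{i<n}(\lambda_{i+1}-\lambda_i)\,\hat g(F_i)
=\int_0^\infty\hat g(F(\xi))\,d\xi ,
\end{aligned}
$$

where $F(\xi)$ is the measure of the agents with latency at most $\xi$. By (2), the bound $\hat g\le1$, and Lemma 3.2,

$$
\begin{aligned}
C(\tilde f,\tau)&\le\delta M+\frac1{1-\eta}\int_{\eta M}^M\big[\eta+(1-\eta)\hat g(F(\xi))\big]\,d\xi\\
&\le\delta M+R\Big(M-\kappa\int_{\eta M}^MF(\xi)\,d\xi\Big).
\end{aligned}
$$

Every agent has latency at least $\eta M$, so

$$\int_{\eta M}^MF(\xi)\,d\xi=\int_0^1\max\{0,M-\lambda_{\tilde f(a)}\}\,da\ge M-L(x).$$

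Inequality (3) completes the proof. ∎

*Proof of Lemma 3.5.* Fix an agent $a$, and let $P=f(a)$ and $Q=\tilde f(a)$. Write $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$. The optimality conditions for $f$ and $\tilde f$, together with $\alpha v\le1$, give

$$
\begin{aligned}
\ell_P(f)-\ell_Q(f)&\le\alpha(a)(\tau_Q-\tau_P)\le\alpha(a)v(a)(\lambda_P-\lambda_Q)\\
&\le\lambda_P-\lambda_Q+\big(1-\alpha(a)v(a)\big)\lambda_Q .
\end{aligned}
$$

Integrating over $a$ and using (2) and (5), we obtain

$$\sum_e(f_e-x_e)\big(\ell_e(f_e)-\lambda_e\big)\le2\delta M.\tag{6}$$

Every term of this sum is nonnegative.

Each agent in $f$ could switch to its path in $\tilde f$. Therefore

$$C(f,\tau)\le C(\tilde f,\tau)+\sum_ex_e\big(\ell_e(f_e)-\lambda_e\big).$$

By (6), the edges with $f_e>(1+\sqrt\delta)x_e$ contribute at most $2\sqrt\delta M$ to the last sum. Every other edge has $\ell_e(f_e)\le(1+\sqrt\delta)^d\lambda_e$. These edges contribute at most $\big((1+\sqrt\delta)^d-1\big)L(x)$, and $L(x)\le2M$. ∎

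## C Proofs from Section 4

*Proof of Theorem 4.5.* The upper bounds are Theorem 3.6. For the lower bounds, let $\Gamma_d$ be the supremum of $Z/Y$ over $z$, $\varepsilon$, $\theta$, and $y$. By Section 4.3, $W_d\ge\Gamma_d$, and $A_d\ge\Gamma_d$ unless P = NP. Since $Z/Y$ is continuous in $\theta$ and $y$, we may allow all real $\theta>0$ and $y\in(0,1)$ in the supremum.

Let $1\le R<\rho_d(\alpha)$. By the definition of $\rho_d$, some $z$ satisfies

$$g(z)>\gamma:=R(1-z)+\frac{R\ln R}d.\tag{7}$$

Here $z>0$, because $g(0)=1$. Given $\varepsilon\in(0,1)$, choose

$$\theta=\frac{\gamma}{\varepsilon z^{d+1}},\qquad y=z\Big(\frac{\varepsilon^2}R\Big)^{1/d}.$$

Then $Z\ge(1-\varepsilon)\gamma$ and $\theta y^{d+1}\le\varepsilon\gamma/R$. Using $1-e^{-h}\le h$, we also have

$$1-y\le1-z+\frac{\ln(R/\varepsilon^2)}d=\frac\gamma R+\frac{2\ln(1/\varepsilon)}d .$$

Consequently,

$$\Gamma_d\ge\frac{(1-\varepsilon)R}{1+\varepsilon+\dfrac{2\ln(1/\varepsilon)}{d(1-z)+\ln R}}.\tag{8}$$

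*The factor 6.* If $\rho_d\le6$, the claim follows from $A_d,W_d\ge1$. Otherwise take $\varepsilon=1/2$ and let $R\uparrow\rho_d$. Since then $\ln R\ge1$, inequality (8) gives

$$\Gamma_d\ge\frac{\rho_d}{3+4\ln2}>\frac{\rho_d}6.$$

*The limit when $\alpha$ is not cheap.* Here $\rho_d\to\infty$. For large $d$, take $R=\rho_d-1$. Then $\ln R\to\infty$, and (8) gives $\liminf_d\Gamma_d/\rho_d\ge(1-\varepsilon)/(1+\varepsilon)$. Now let $\varepsilon\to0$.

*The limit when $\alpha$ is cheap.* Fix $1\le R<\rho(\alpha)$ and a point $z$ with $g(z)>R(1-z)$. This same $z$ satisfies (7) for all large $d$, and $d(1-z)\to\infty$. Thus (8) gives $\liminf_d\Gamma_d\ge R(1-\varepsilon)/(1+\varepsilon)$. Letting $\varepsilon\to0$ and $R\uparrow\rho(\alpha)$ yields $\liminf_d\Gamma_d\ge\rho(\alpha)$. Since $\rho_d\le\rho(\alpha)$, the proof is complete. ∎
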